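# SHARP ERROR ESTIMATES FOR PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

We determine the order of convergence of the dG(0)cG(1) discretization of the heat equation control problem with sparsity-promoting cost in $L^2(I,\mathcal M(\Omega))$. The domain is bounded and convex in dimension $n\le3$, the spatial and temporal grids are quasi-uniform, and their sizes $h$ and $\tau$ are unrelated. For a target in $L^2(I,L^r(\Omega))$, $2\le r\le\infty$, the $L^2$ error of the optimal state is of order $(\tau+h^2)^{\theta/2}$ up to a power of $|\log h|$, where $\theta=1-\min\{n/(2r),1/(r-1)\}$. Mesh-dependent targets from a fixed ball show that this exponent is optimal. For bounded targets the order is $\tau^{1/2}+h$, up to logarithms, in all three dimensions. The three-dimensional case rests on a new regularity theorem for the optimal state.

## 1 INTRODUCTION

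We study the finite element approximation of the problem

$$\text{(P)}\qquad \min_{u\in L^2(I,\mathcal M(\Omega))}J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega_T)}+\alpha\|u\|_{L^2(\mathcal M)},$$

in which the state $y$ solves

$$\partial_ty-\Delta y=u\ \text{ in }\Omega_T=\Omega\times(0,T),\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0.\tag{1.1}$$

Here $I=[0,T]$, $\alpha>0$, $y_0\in L^2(\Omega)$, and $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded convex domain with boundary $\Gamma$. The target $y_d$ belongs to $L^2(I,L^r(\Omega))$ for some $r\in[2,\infty]$.

Problem (P) was introduced in [Casas, Clason, and Kunisch 2013], cited below as [CCK]. Its optimal controls are sparse in space, and their support may move with time. For the dG(0)cG(1) scheme with $\tau\sim h^{\max\{n,2\}}$, and for $r=2,4,\frac83$ in dimensions $1,2,3$, Theorems 5.1 and 5.2 of [CCK] give the order $h^\kappa$ for the optimal cost and $h^{\kappa/2}$ for the optimal state. Here $\kappa=1$ for $n\le2$ and $\kappa=\frac12$ for $n=3$. The one-dimensional experiments of that paper, which have a bounded target, show the faster order $h$ for the state.

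We find the exact exponent for every $n$ and $r$. Set

$$\varepsilon=\tau+h^2,\qquad \ell=|\log h|,\qquad \theta=1-\min\Big\{\frac n{2r},\frac1{r-1}\Big\}.\tag{1.2}$$

On the grids of [CCK], but with no relation between $\tau$ and $h$, Theorem 5.1 shows that the continuous and discrete optimal states satisfy

$$\|\bar y-\bar y_\sigma\|_{L^2(\Omega_T)}\le C\ell^6\varepsilon^{\theta/2}.$$

If $y_0\in H^2(\Omega)\cap H^1_0(\Omega)$, the optimal costs differ by at most $C\ell^{12}\varepsilon^\theta$. Theorem 6.1 shows that neither exponent can be increased in an estimate that is uniform on bounded sets of targets. For $\tau\le Ch^2$, the orders in $h$ for the state compare as follows. The first three rows have the data assumptions of [CCK].

| $n$ | $r$ | [CCK] | here, up to logarithms |
|---|---|---|---|
| 1 | 2 | 1/2 | 3/4 |
| 2 | 4 | 1/2 | 3/4 |
| 3 | 8/3 | 1/4 | 7/16 |
| 1, 2 | ∞ | 1/2 | 1 |
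| 3 | ∞ | 1/4 | 1 |

The closest earlier results concern other problems. In the elliptic case, [Pieper and Vexler 2013] improved the rates of [Casas, Clason, and Kunisch 2012] by means of maximum norm estimates for the adjoint state. They also obtained first order, up to logarithms, for bounded targets in three dimensions, by proving that the optimal state is then bounded. For parabolic problems with controls in $\mathcal M(\Omega_c,L^2(I))$, whose support does not move, [Kunisch et al. 2014] proved the order $\tau^{1/2}+h$ up to logarithms in two dimensions. Sources on a prescribed curve are treated in [Leykekhman and Vexler 2017b], measure-valued initial data in [Leykekhman et al. 2020], and space-time measures in [Casas and Kunisch 2016; Herberg et al. 2020]. We know of no improvement of the rates of [CCK] for (P) itself.

We follow Pieper and Vexler in reducing the error to pointwise errors of the adjoint state. This suffices when $n\le2$ or $r\le3$. For $n=3$ and $r>3$ the state needs more regularity than a general measure provides. The elliptic argument does not carry over, because the bound $c(t)$ attained by the adjoint state on the support of the control is now an unknown function of time. We show that $c$ is monotone up to an integrable error, and that its increments control the state at every parabolic scale. Related finite energy results for state-constrained problems are due to [Christof and Vexler 2021].

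Section 2 collects properties of the heat equation, and section 3 proves the regularity theorem. The discretization is analyzed in section 4. Sections 5 and 6 contain the upper and lower bounds.

## 2 FUNCTION SPACES AND THE STATE EQUATION

### 2.1 CONTROL SPACE

As in [CCK], $L^2(I,\mathcal M(\Omega))$ is the dual of $L^2(I,C_0(\Omega))$, with pairing $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|$ for that of $L^2(\Omega_T)$, and $\|\cdot\|_{L^a(L^q)}$ for mixed norms. Both $L^2$ inner products are denoted by $(\cdot,\cdot)$. Functions on $\Omega$ are extended by zero, and $d(x)=\operatorname{dist}(x,\Gamma)$.

### 2.2 ANALYSIS OF THE STATE EQUATION

Let $A=-\Delta$ with domain $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$, and let $E(s)=e^{-sA}$. The kernel of $E(s)$ satisfies $0\le G_s(x,x')\le H_s(x-x')$, where $H_s$ is the heat kernel of $\mathbb R^n$. The Gaussian bounds for $G_s$ and its time derivatives [Davies 1989; Ouhabaz 2005] give

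$$\|E^{(j)}(s)v\|_{q_2}\le Cs^{-j-\frac n2(\frac1{q_1}-\frac1{q_2})}\|v\|_{q_1},\qquad j=0,1,2,\quad1\le q_1\le q_2\le\infty.\tag{2.1}$$

For $q_1=1$, $v$ may be a measure. Comparison with a supporting half-space, followed by interior gradient estimates, yields

$$|E(s)v(x)|\le Cd(x)s^{-1/2}\|v\|_\infty,\qquad\|\nabla E(s)v\|_\infty\le Cs^{-1/2}\|v\|_\infty.\tag{2.2}$$

Since $v-E(s)v=\int_0^sE(s')Av\,ds'$, we also have

$$\|v-E(s)v\|_\infty\le Cs^{1-\frac n{2\nu}}\|Av\|_\nu,\qquad\nu\in\{2,6\}.\tag{2.3}$$

The solution of (1.1) is $y=y^0+Su$, where

$$y^0(t)=E(t)y_0,\qquad Su(t)=\int_0^tE(t-t')u(t')\,dt',\qquad S^*f(t)=\int_t^TE(t'-t)f(t')\,dt'.$$

Maximal regularity [Lamberton 1987] states that

$$\|\partial_tS^*f\|_{L^2(L^\nu)}+\|AS^*f\|_{L^2(L^\nu)}\le C\|f\|_{L^2(L^\nu)},\qquad \nu\in\{2,6\}.\tag{2.4}$$

**Lemma 2.1.** *Let $\nu\in\{2,6\}$, $v\in D(A)$ and $x,x'\in\mathbb R^n$. If $|v(x)-v(x')|\ge\frac12\|v\|_\infty$, then $\|v\|_\infty\le C|x-x'|^{2-n/\nu}\|Av\|_\nu$.*

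*Proof.* By (2.2) and (2.3),
$$|v(x)-v(x')|\le C|x-x'|s^{-1/2}\|v\|_\infty+Cs^{1-n/(2\nu)}\|Av\|_\nu.$$
Take for $s$ a large multiple of $|x-x'|^2$ and absorb the first term. □

In particular, choosing $x'\in\Gamma$ closest to $x$,

$$\|v\|_\infty\le Cd(x)^{2-n/\nu}\|Av\|_\nu\quad\text{whenever }|v(x)|\ge\tfrac12\|v\|_\infty.\tag{2.5}$$

## 3 ANALYSIS OF THE CONTROL PROBLEM

### 3.1 OPTIMALITY CONDITIONS

The initial datum can be moved into the target by setting $z=y_d-y^0$. In this section we therefore take $y_0=0$ and a target $z\in L^2(\Omega_T)$. Let $\bar u$ be the optimal control, $\bar y=Q(z)$ the optimal state, and $V(z)$ the optimal cost. We set

$$f=z-\bar y,\qquad p=S^*f,\qquad c(t)=\|p(t)\|_\infty,\qquad\lambda=\alpha^{-1}\|\bar u\|_{L^2(\mathcal M)}.$$

By [CCK, Theorem 3.2], optimality is equivalent to

$$\|c\|_{L^2(I)}\le\alpha,\qquad\langle\bar u,p\rangle=\alpha\|\bar u\|_{L^2(\mathcal M)}.\tag{3.1}$$

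Equality thus holds throughout the chain $\langle\bar u,p\rangle\le\int_I\|\bar u(t)\|_{\mathcal M}\,c(t)\,dt\le\alpha\|\bar u\|_{L^2(\mathcal M)}$. Hence, for almost every $t$,

$$\|\bar u(t)\|_{\mathcal M}=\lambda c(t),\qquad \bar u^\pm(t)\text{ is concentrated on }\{x:p(x,t)=\pm c(t)\};\tag{3.2}$$

see also [CCK, Theorem 3.3]. From (3.1) we obtain

$$V(z)=\tfrac12\|z\|^2-\tfrac12\|Q(z)\|^2.\tag{3.3}$$

In particular, $\|\bar y\|$, $\|f\|$ and $\lambda$ are bounded in terms of $\|z\|$ and $\alpha$.

### 3.2 REGULARITY IN THREE DIMENSIONS

In this subsection we assume that

$$n=3,\qquad\|z\|_{L^2(L^{r_0})}\le R\ \text{ for some }r_0>3,\qquad Z:=1+\|z\|_{L^1(L^\infty)}+\|z\|^2_{L^2(L^6)}<\infty.\tag{3.4}$$

Constants depend on $z$ only through $r_0$ and $R$. The linear dependence on $Z$ will matter in section 5.

We first test the optimality conditions with a resolvent regularization, a device that goes back to [Brezis and Stampacchia 1968]. For $\delta>0$ let

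$$u_\delta(t)=\frac1\delta\int_0^te^{-(t-t')/\delta}E(t-t')\bar u(t')\,dt'.$$

**Lemma 3.1.** *The norms $\|c\|_{L^\infty(I)}$, $\|\bar u\|_{L^\infty(\mathcal M)}$ and $\|u_\delta\|_{L^\infty(L^1)}$ are bounded by $C$. Moreover, $\bar y-Su_\delta=\delta u_\delta$ and*

$$\frac1\delta\Big(\alpha\|u_\delta\|_{L^2(\mathcal M)}-\langle u_\delta,p\rangle\Big)+\delta\|u_\delta\|^2+\|\nabla Su_\delta\|^2\le CZ,\tag{3.5}$$

*where all three terms are nonnegative.*

*Proof.* Since $r_0>3$, (2.1) gives $\|S^*z\|_{L^\infty(\Omega_T)}\le C$. Furthermore,
$$\|S^*S\bar u(t)\|_\infty\le C\int_I\|\bar u(t')\|_{\mathcal M}\int_{\max\{t,t'\}}^T(2t''-t-t')^{-3/2}\,dt''\,dt'.$$
Together with (3.2) this yields $c(t)\le C+C\int_I|t-t'|^{-1/2}c(t')\,dt'$. The kernel belongs to $L^{4/3}$, so Young's inequality bounds $c$ first in $L^4(I)$ and then in $L^\infty(I)$. The bound for $\bar u$ follows from (3.2).

By (2.1), $u_\delta\in L^2(\Omega_T)$. Since $E(s)$ is a contraction on measures, $\|u_\delta\|_{L^a(L^1)}\le\|\bar u\|_{L^a(\mathcal M)}$ for $a=2,\infty$. The function $w=\delta u_\delta$ solves $\partial_tw+Aw+\delta^{-1}w=\bar u$ with $w(0)=0$, which means that $\delta u_\delta=S(\bar u-u_\delta)$. Therefore (3.1) implies
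$$0\le\alpha\|u_\delta\|_{L^2(\mathcal M)}-\langle u_\delta,p\rangle\le\langle\bar u-u_\delta,p\rangle=\delta\,(u_\delta,\,z-Su_\delta-\delta u_\delta).$$
It remains to use $(u_\delta,Su_\delta)\ge\|\nabla Su_\delta\|^2$ and $(u_\delta,z)\le C\|z\|_{L^1(L^\infty)}$. □

**Theorem 3.2.** *Under the assumptions (3.4),*

$$\|\nabla\bar y\|^2+\|f\|^2_{L^2(L^6)}+\|Ap\|^2_{L^2(L^6)}\le CZ,\tag{3.6}$$

$$\|\bar y\|_{L^1(L^q)}\le CqZ\qquad\text{for all }1\le q<\infty,\tag{3.7}$$

*with $C$ independent of $q$.*

*Proof.* By (3.5), $Su_\delta\to\bar y$ in $L^2(\Omega_T)$ as $\delta\to0$, and $\bar y\in L^2(I,H^1_0(\Omega))$ with $\|\nabla\bar y\|^2\le CZ$. The Sobolev inequality and (2.4) give (3.6). In particular, $p$ is continuous on $\mathbb R^3\times I$ by (2.1). We prove (3.7) in three steps.

*Step 1: separation of the signs.* Let $g(t)$ be the sum of $\|Ap(t)\|_6$ and the Hardy–Littlewood maximal function of $\|\partial_tp(\cdot)\|_6$ at $t$. Then $\|g\|^2_{L^2(I)}\le CZ$.

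For $s=|t-t'|$, apply $1=(1-E(s))+E(s)$ to $p(t)-p(t')$. By (2.3) and (2.1),
$$\|p(t)-p(t')\|_\infty\le C|t-t'|^{3/4}\big(g(t)+g(t')\big).$$

Suppose that $x\in\mathbb R^3$, $p(x,t)\ge0$ and $p(x',t')=-c(t')$. Then either $p(x,t')\ge-\frac12c(t')$, and Lemma 2.1 applies to $p(t')$, or $|p(x,t)-p(x,t')|\ge\frac12c(t')$. In both cases

$$c(t')\le C\big(|x-x'|^2+|t-t'|\big)^{3/4}\big(g(t)+g(t')\big).\tag{3.8}$$

The same holds with the signs reversed.

Define on $\mathbb R^3\times I$ the potentials
$$w^\pm(t)=\int_0^tH_{t-t'}*\bar u^\pm(t')\,dt',\qquad w=w^++w^-.$$
We have $(|\xi|^2+s)^{3/4}H_s(\xi)\le Cs^{-3/4}$, and the mass of $\bar u^\pm(t')$ is at most $\lambda c(t')$. Thus (3.2) and (3.8) give

$$w^\mp\le b(t)\ \text{ on }\{\pm p\ge0\},\qquad b(t):=C\int_0^t(t-t')^{-3/4}\big(g(t)+g(t')\big)\,dt'.\tag{3.9}$$

Here $\|b\|_{L^2(I)}^2\le CZ$.

For $x,x'\in\Omega$, the maximum principle yields
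$$0\le H_s(x-x')-G_s(x,x')\le C\min\{s^{-3/2},d(x')^{-3}\}\le Cs^{-3/4}d(x')^{-3/2}.$$
By (2.5), $c(t')d(x')^{-3/2}\le Cg(t')$ on the support of $\bar u(t')$. After enlarging the constant in $b$, we thus have $w^\pm-b\le S\bar u^\pm\le w^\pm$ in $\Omega_T$.

Together with (3.9), this shows that $\operatorname{sign}(p)\bar y\ge w-3b$ where $p\neq0$. Where $p=0$, which includes the exterior of $\Omega$, we have $w\le2b$. Hence, with $\operatorname{sign}(0)=0$,

$$\operatorname{sign}(p)f\le B(t)-w\quad\text{a.e. in }\mathbb R^3\times I,\qquad B(t):=\|z(t)\|_\infty+3b(t).\tag{3.10}$$

*Step 2: a monotone quantity.* Kato's inequality gives $(-\partial_t-\Delta)|p|\le\operatorname{sign}(p)f$ in the sense of distributions on $\mathbb R^3\times(0,T)$. Indeed, test the equation for $p$ with $\phi\,p/\sqrt{p^2+\delta}$, where $\phi\ge0$ is a test function on $\mathbb R^3\times(0,T)$, and let $\delta\to0$. Consequently, for $t_1<t_2$,
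$$|p(x_1,t_1)|\le c(t_2)+\int_{t_1}^{t_2}\big(H_{t-t_1}*(\operatorname{sign}(p)f)(t)\big)(x_1)\,dt.$$
This holds for every $x_1$ and $t_1$, since both sides are continuous.

Set $\Phi(t)=c(t)+\int_0^tB(t')\,dt'$. Inserting (3.10), we find that

$$\int_{t_1}^{t_2}\big(H_{t-t_1}*w(t)\big)(x_1)\,dt\le\Phi(t_2)-\Phi(t_1)\qquad\text{whenever }|p(x_1,t_1)|=c(t_1).\tag{3.11}$$

Such a point $x_1$ exists for each $t_1$, so $\Phi$ is nondecreasing. Since $c(T)=0$, we have $0\le\Phi\le\Phi(T)\le CZ$.

*Step 3: dyadic decomposition.* Let $\mu$ be the measure $|\bar u(t')|\,dt'$ on $\Omega_T$. Write $w=\sum_sw_s$ with $s=T/2,T/4,\dots$, where $w_s(t)$ is the contribution of the times $t'\in(t-2s,t-s]$.

Fix $t\in I$ and a cylinder $\mathcal C=B(x_0,\sqrt s)\times(t-2s,t-s]$ with $\mu(\mathcal C)>0$. By (3.2), $\mathcal C$ contains a point $(x_1,t_1)$ at which $|p(x_1,t_1)|=c(t_1)$. For $t''\in(t-s/2,t)$ and $(x',t')\in\mathcal C$ we have $s\le2t''-t_1-t'\le4s$. Therefore
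$$\big(H_{t''-t_1}*w(t'')\big)(x_1)\ge\int_{\mathcal C}H_{2t''-t_1-t'}(x_1-x')\,d\mu(x',t')\ge C^{-1}s^{-3/2}\mu(\mathcal C).$$
By (3.11) with $t_2=t$,
$$s^{-3/2}\mu(\mathcal C)\le Cs^{-1}\big(\Phi(t)-\Phi((t-2s)^+)\big).$$
Covering $\mathbb R^3$ by a lattice of such balls and summing the Gaussian tails, we obtain the same bound for $\|w_s(t)\|_{L^\infty(\mathbb R^3)}$. Integration in $t$ gives $\|w_s\|_{L^1(L^\infty)}\le C\Phi(T)\le CZ$.

On the other hand, $\|w_s\|_{L^1(L^1)}\le s\mu(\Omega_T)\le Cs$. Hölder's inequality yields $\|w_s\|_{L^1(L^q)}\le CZs^{1/q}$. Since $|\bar y|\le w$, summation over $s$ proves (3.7). □

## 4 APPROXIMATION OF THE CONTROL PROBLEM

We use the grids of [CCK, section 4]. The triangulations are shape regular and quasi-uniform with mesh size $h$. They cover a domain $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$, and $d\le Ch^2$ on $\partial\Omega_h$. The time intervals $I_k=(t_{k-1},t_k]$ have lengths $\tau_k$ with $\tau=\max_k\tau_k\le\rho_T\tau_k$. We drop the coupling between $\tau$ and $h$. We write $\sigma=(\tau,h)$ and assume that $\varepsilon$ is sufficiently small, so that in particular $\ell\ge1$.

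### 4.1 DISCRETE SPACES AND KERNELS

Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. Let $\Pi_h$, $P_h$ and $R_h$ be the nodal interpolation, the $L^2$ projection and the Ritz projection, and let $A_h$ be the discrete counterpart of $A$. We set
$$E_h(s)=e^{-sA_h}P_h,\qquad F(s)=E(s)-E_h(s).$$

We use three known results. The first is the Ritz estimate [CCK, (4.24)],

$$\|v-R_hv\|_2+h^{n/2}\|v-R_hv\|_\infty\le Ch^2\|Av\|_2.\tag{4.1}$$

The second is its consequence for nonsmooth data [Thomée 2006, Chapter 3],

$$\|F(s)v\|_2+s\|F'(s)v\|_2\le Ch^2s^{-1}\|v\|_2.\tag{4.2}$$

The third is the interior estimate of [Schatz and Wahlbin 1977, 1995]. There is $C_0$ such that, if $d(x)\ge C_0h$ and $B=B(x,d(x)/4)$, then

$$|(v-R_hv)(x)|\le C\ell\,\|v-\Pi_hv\|_{L^\infty(B)}+Cd(x)^{-n/2}\|v-R_hv\|_{L^2(B)}.\tag{4.3}$$

For $n=1$ this is trivial, because $R_h=\Pi_h$.

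Fix $x\in\Omega$, and let $\delta_h\in Y_h$ represent evaluation at $x$ on $Y_h$. Put
$$G(s)=G_s(x,\cdot),\qquad G_h(s)=e^{-sA_h}\delta_h,\qquad D(s)=G(s)-G_h(s),$$
so that $F(s)v(x)=(D(s),v)$. All constants below are independent of $x$. The next lemma uses the exponential weights of [Combes and Thomas 1973].

**Lemma 4.1.** *There is $C_1$ such that, for all $s>0$, the functions $G(s)$, $G_h(s)$ and $E(s/2)G_h(s/2)$ have $L^2$ norm at most $Ch^4$ outside the ball $B_s=B\big(x,C_1\ell(\sqrt s+h)\big)$.*

*Proof.* For $G(s)$ this follows from the Gaussian bound. For the other two functions, let $\varrho=\sqrt s+h$ and $W=\exp(\kappa|\cdot-x|/\varrho)$, with $\kappa\in(0,1)$ to be chosen. Define $W_h^{\pm1}v=\Pi_h(W^{\pm1}v)$ for $v\in Y_h$. These two operators are inverse to each other, and $\|W_hv\|_2$ is equivalent to $\|Wv\|_2$.

On each element, the products in $(W_h^{-1}v,W_hv)$ and $(\nabla W_h^{-1}v,\nabla W_hv)$ do not change if $W$ is multiplied by a constant. We may thus assume there that $W=1+O(\kappa h/\varrho)$. Inverse estimates then give, also for complex-valued $v$,
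$$\big|(W_h^{-1}v,W_hv)-\|v\|_2^2\big|\le C\kappa\|v\|_2^2,$$
$$\big|(\nabla W_h^{-1}v,\nabla W_hv)-\|\nabla v\|_2^2\big|\le C\kappa\big(\|\nabla v\|_2^2+\varrho^{-2}\|v\|_2^2\big).$$
For small $\kappa$, $|\arg\zeta|\le3\pi/4$ and $|\zeta|\ge\varrho^{-2}$, it follows that
$$\big|\zeta(W_h^{-1}v,W_hv)+(\nabla W_h^{-1}v,\nabla W_hv)\big|\ge C^{-1}|\zeta|\,\|v\|_2^2.$$
Hence $W_h(\zeta+A_h)^{-1}W_h^{-1}$ has $L^2$ norm at most $C/|\zeta|$. The Dunford integral over a contour with $|\zeta|\ge1/s'$ shows that $W_he^{-s'A_h}W_h^{-1}$ is uniformly bounded for $0<s'\le s$.

For $v=W_h\delta_h$ we have
$$\tfrac12\|v\|_2^2\le(\delta_h,W_hv)=(W_hv)(x)\le Ch^{-n/2}\|v\|_2.$$
Therefore $\|WG_h(s')\|_2\le Ch^{-n/2}$ for $s'\le s$. The Gaussian bound also gives $\|WE(s/2)v\|_2\le C\|Wv\|_2$ for every $v\in L^2(\Omega)$. With $C_1=6/\kappa$ we have $W\ge h^{-6}$ outside $B_s$, and the claim follows. □

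**Lemma 4.2.** *We have $\|G_h(s)\|_2\le C(\sqrt s+h)^{-n/2}$ for all $s>0$. For $s\ge h^2$,*

$$\|D(s)\|_2\le C\ell\,\frac{h^2}s\Big(s^{-n/4}+(d(x)+h)^{-n/2}\Big),\tag{4.4}$$

$$\|D(s)\|_2\le C\ell^{9/2}\,h\,s^{-5/4}\qquad\text{if }n=3.\tag{4.5}$$

*Proof.* Any $v_h\in Y_h$ is the Ritz projection of $A^{-1}A_hv_h$. Thus (4.1), together with (2.1) and (2.3) for $s=\varrho^2$, gives

$$\|v_h\|_\infty\le C\varrho^{-n/2}\big(\|v_h\|_2+\varrho^2\|A_hv_h\|_2\big),\qquad\varrho\ge h.\tag{4.6}$$

The choice $v_h=E_h(s)v$, $\varrho=\sqrt s+h$ proves the first claim by duality.

To prove (4.4), let $\|v\|_2=1$, write $d=d(x)$, and split
$$F(s)v=(1-R_h)E(s)v+v_h,\qquad v_h=R_hE(s)v-E_h(s)v.$$
Since $A_hv_h=-P_hF'(s)v$, the estimates (4.1), (4.2) and (4.6) yield $\|v_h\|_\infty\le Ch^2s^{-1-n/4}$.

If $d\le C_0h$, the first summand is bounded as required by (4.1). Otherwise we use (4.3). The second spatial derivatives of $E(\cdot)v$ solve the heat equation, and their $L^2(\Omega)$ norms on $(s/2,s)$ are at most $C/s$. By local boundedness of caloric functions, they are at most $Cs^{-1}(s^{-n/4}+d^{-n/2})$ on $B(x,d/2)$ at time $s$. The interpolation estimate and (4.1) now give (4.4).

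For (4.5) we iterate over dyadic scales, in the spirit of [Avellaneda and Lin 1987]. Let $s_*=d^2+C_2\ell^3h^2$, with $C_2\ge1$ to be chosen. For $h^2\le s\le2s_*$, (4.4) gives
$$s^{5/4}\|D(s)\|_2\le CC_2^{1/4}\ell^2h.$$
Any larger $s$ can be written as $s_m$, where $s_j=2^js_0$ and $s_0\in[s_*,2s_*)$. Put $a_j=s_j^{5/4}\|D(s_j)\|_2$. The semigroup property yields
$$D(s_m)=\sum_{j=0}^mE(s_m-s_j)\Xi_j,\qquad\Xi_0=D(s_0),\qquad\Xi_{j+1}=F(s_j)G_h(s_j).$$

By (2.1) and (2.2), $\|G(s)\|_2\le Cd\,s^{-5/4}$. This holds for every pole $x$, so also $\|E(s)\Xi\|_2\le Cs^{-5/4}\int_\Omega d(x')|\Xi(x')|\,dx'$. The first bound and (4.2) give
$$s_{j+1}^{5/4}\|\Xi_{j+1}\|_2\le C\frac{h^2}{s_j}(d+a_j).$$
On $B_{s_j}\cap\Omega$ the distance to $\Gamma$ is at most $C\ell\sqrt{s_j}$. Outside $B_{s_j}$, Lemma 4.1 bounds the norm of $\Xi_j$ by $Ch^4$, and only $O(\ell)$ of these balls fail to contain $\Omega$. Since $s_m-s_j\ge s_m/2$ for $j<m$, we conclude that
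$$a_m\le C\ell^{5/2}\Big(a_0+\sum_{j<m}\frac{h^2}{s_j}(d+a_j)\Big)+C\ell h^4,$$
with $C$ independent of $C_2$. Here $\sum_jh^2/s_j\le2/(C_2\ell^3)$ and $\sum_jh^2d/s_j\le2h$. For large $C_2$, induction on $m$ gives $a_m\le C\ell^{9/2}h$. □

### 4.2 DISCRETE STATE EQUATION

Let $\mathcal Y_\sigma$ be the space of functions that equal an element of $Y_h$ on each $I_k$. The discrete state $y_\sigma\in\mathcal Y_\sigma$ has values $y_{k,h}$ determined by $y_{0,h}=P_hy_0$ and

$$(y_{k,h}-y_{k-1,h},v_h)+\tau_k(\nabla y_{k,h},\nabla v_h)=\int_{I_k}\langle u(t),v_h\rangle\,dt\qquad\forall v_h\in Y_h.\tag{4.7}$$

We write $y_\sigma=y_\sigma^0+S_\sigma u$, where $y^0_\sigma$ is the uncontrolled discrete state, and we set
$$\omega(x)=(d(x)+\sqrt\varepsilon)^{-n/2}.$$

Related maximum norm estimates can be found in [Leykekhman and Vexler 2017a]. The weight $\omega$ allows us to treat arbitrary convex domains, on which the second derivatives of the adjoint state may be singular at the boundary.

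**Theorem 4.3.** *Let $2\le q\le\infty$, $f\in L^2(\Omega_T)\cap L^1(I,L^q(\Omega))$, $p=S^*f$ and $p_\sigma=S_\sigma^*f$. There are nonnegative functions $e_1,e_2$ on $I$ such that*

$$|(p-p_\sigma)(x,t)|\le e_1(t)+\omega(x)e_2(t),\tag{4.8}$$

$$\|e_1\|_{L^a(I)}\le C\ell^4\varepsilon^{1-\frac n{2q}}\|f\|_{L^a(L^q)}\quad(a=1,2),\qquad\|e_2\|_{L^2(I)}\le C\ell^4\varepsilon\|f\|,\tag{4.9}$$

*with $C$ independent of $q$. Moreover,*

$$\|p-p_\sigma\|\le C\ell\varepsilon\|f\|,\qquad\|p-p_\sigma\|_{L^2(C_0)}\le C\ell^4\varepsilon^{1-n/4}\|f\|,\tag{4.10}$$

$$\|p-p_\sigma\|_{L^2(C_0)}\le C\ell^6\varepsilon^{1/2}\|f\|_{L^2(L^3)}\qquad\text{if }n=3.\tag{4.11}$$

*Finally, $\|y^0-y^0_\sigma\|\le C\varepsilon^{1/2}\|y_0\|_2$, and $\|y^0-y^0_\sigma\|\le C\ell\varepsilon\|Ay_0\|_2$ if $y_0\in D(A)$.*

*Proof.* Let $k(s)=\varepsilon/(|s|+\varepsilon)$. We first show that, for all $s>0$,

$$\begin{aligned}\|F(s)v\|_2&\le Ck(s)\|v\|_2,\\|F(s)v(x)|&\le C\ell^3k(s)\big(|s|^{-\frac n{2q}}\|v\|_q+\omega(x)\|v\|_2\big),\\\|F(s)v\|_\infty&\le C\ell^5k(s)^{1/2}|s|^{-1/2}\|v\|_3\qquad(n=3).\end{aligned}\tag{4.12}$$

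The first line follows from (4.2) and $L^2$ stability. By Lemma 4.1,
$$|F(s)v(x)|\le\|D(s)\|_2\|v\|_{L^2(B_s)}+Ch^4\|v\|_2.$$
The last term is absent for $s\ge(\operatorname{diam}\Omega)^2$, and is otherwise dominated by the right hand sides of (4.12). Furthermore,
$$\|v\|_{L^2(B_s)}\le C\big(\ell(\sqrt s+h)\big)^{\frac n2-\frac nq}\|v\|_q.$$
For $s\ge\varepsilon$ we insert (4.4) and (4.5), noting that $h^2(d+h)^{-n/2}\le\varepsilon\omega$. For $s\le\varepsilon$ we have $k(s)\ge\frac12$ and bound $E(s)$ and $E_h(s)$ separately. For $E(s)$ we use (2.1), and for $E_h(s)$ the same localization with the first claim of Lemma 4.2. This proves (4.12).

Next we include the time discretization. The operator $S^*$ has the kernel $K(t,t')=E(t'-t)1_{t'>t}$. For $t\in I_i$ and $t'\in I_j$, the kernel $K_\sigma$ of $S_\sigma^*$ vanishes if $j<i$. Otherwise it has the classical representation
$$K_\sigma(t,t')=\prod_{m=i}^j(1+\tau_mA_h)^{-1}P_h=\mathbb E\,[E_h(X)],\qquad X=\sum_{m=i}^j\tau_m\xi_m,$$
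where the $\xi_m$ are independent exponential random variables of mean one. We claim that $K-K_\sigma$ satisfies (4.12) in place of $F(s)$, with $s=t'-t\ne0$.

Let $N=j-i+1\ge1$ and $\bar s=\mathbb EX$, so that $|s|\le\bar s\le|s|+2\tau$. Since $X\ge\rho_T^{-1}\tau\sum_m\xi_m$, the moments of the gamma distribution give
$$\mathbb EX^{-\gamma}\le C\bar s^{-\gamma}\qquad\text{for }0\le\gamma\le\min\{6,N-\tfrac14\}.$$
Consequently,
$$\mathbb E\big[X^{-a}k(X)^\beta\big]\le C|s|^{-a}k(s)^\beta\qquad\text{for }0\le a\le\tfrac34,\ \ \beta\in\{\tfrac12,1\}.$$
Indeed, $k(s)\ge\frac12$ if $N=1$, while for $N\ge2$ we use $k(X)\le k(\bar s)(1+\bar s/X)$. Thus $\mathbb E[F(X)]$ satisfies the claimed bounds.

It remains to bound $\mathbb E[E(X)]-K(t,t')$ by $C|s|^{-a}k(s)$, both as a map $L^q\to L^\infty$ with $a=n/(2q)$ and as a map $L^2\to L^2$ with $a=0$. For $N\le5$ we have $k(s)\ge\frac16$, and (2.1) bounds the two terms separately. For $N\ge6$, the numbers $s$, $\bar s$ and $N\tau$ are comparable, $|\mathbb EX-s|\le2\tau$, and $\mathbb E(X-s)^4\le C(\tau s)^2$. Taylor expansion at $s$, (2.1) and the Cauchy–Schwarz inequality give the bound
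$$C\tau s^{-1-a}+C\,\mathbb E\big[(X-s)^2(X^{-2-a}+s^{-2-a})\big]\le C\tau s^{-1-a}\le Cs^{-a}k(s).$$
This proves the claim.

Now take
$$e_1=C\ell^3\big(|\cdot|^{-\frac n{2q}}k\big)*\|f(\cdot)\|_q,\qquad e_2=C\ell^3k*\|f(\cdot)\|_2.$$
We have
$$\int_{-T}^T|s|^{-a}k(s)\,ds\le C\ell\varepsilon^{1-a}\quad(0\le a\le\tfrac34),\qquad\int_{-T}^T|s|^{-1/2}k(s)^{1/2}\,ds\le C\ell\varepsilon^{1/2}.$$
Young's inequality yields (4.8)–(4.11). For the second part of (4.10), take $q=2$ and use $\omega\le\varepsilon^{-n/4}$.

Finally, $y^0(t')-y^0_\sigma(t')=(K-K_\sigma)(0+,t')y_0$ and $\|k\|_{L^2(I)}\le\varepsilon^{1/2}$. If $y_0\in D(A)$, then $y^0=y_0-S(Ay_0)$, and the uncontrolled discrete state starting from $R_hy_0$ is $R_hy_0-S_\sigma(Ay_0)$. The last assertion then follows from (4.1), $L^2$ stability and the adjoint of (4.10). □

### 4.3 DISCRETE OPTIMAL CONTROL PROBLEM

The discrete problem is

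$$(\mathrm P_\sigma)\qquad\min_{u\in L^2(I,\mathcal M(\Omega))}J_\sigma(u)=\frac12\|y_\sigma-y_d\|^2+\alpha\|u\|_{L^2(\mathcal M)}.$$

In [CCK] the tracking term is integrated over $\Omega_h\times I$. This lowers $J_\sigma$ by the constant $\frac12\|y_d\|^2_{L^2((\Omega\setminus\Omega_h)\times I)}$ and does not affect the minimizers. Problem $(\mathrm P_\sigma)$ has a solution $\bar u_\sigma$ that is piecewise constant in time and consists of Dirac measures at the nodes [CCK, Theorem 4.7]. The optimal state $\bar y_\sigma$ is unique.

For $y_0=0$ and target $z$, let $Q_\sigma(z)$ and $V_\sigma(z)$ denote the discrete optimal state and cost. They also satisfy (3.3). We set
$$\mathcal E_\sigma(z)=|V(z)-V_\sigma(z)|+\|Q(z)-Q_\sigma(z)\|^2.$$

**Lemma 4.4.** *The maps $Q$ and $Q_\sigma$ are nonexpansive, and*

$$\mathcal E_\sigma(z')\le C\big(\mathcal E_\sigma(z)+\|z'-z\|^2\big).\tag{4.13}$$

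*With the notation of section 3.1 and $p_\sigma=S^*_\sigma f$, every control $v$ satisfies*

$$\mathcal E_\sigma(z)\le C\Big[\big(\|p_\sigma\|^2_{L^2(C_0)}-\alpha^2\big)^++\|S_\sigma v-\bar y\|^2+\big|\alpha\|v\|_{L^2(\mathcal M)}-\langle v,p_\sigma\rangle\big|\Big],\tag{4.14}$$

*where $C$ depends only on $\alpha$ and on a bound for $\|z\|$.*

*Proof.* The maps $Q$ and $V$ are the proximal map and the Moreau envelope of the convex function $y\mapsto\inf\{\alpha\|u\|_{L^2(\mathcal M)}:Su=y\}$. Hence $Q$ is nonexpansive and
$$0\le V(z')-V(z)-(z-Q(z),z'-z)\le\tfrac12\|z'-z\|^2;$$
see [Bauschke and Combettes 2011, Chapter 12]. The same holds for $Q_\sigma$ and $V_\sigma$. Subtraction and Young's inequality give (4.13).

Since $z=\bar y+f$ and $(\bar y,f)=\alpha\|\bar u\|_{L^2(\mathcal M)}$, every control $u$ satisfies
$$J_\sigma(u)-V(z)=\tfrac12\|S_\sigma u-\bar y\|^2+\alpha\|u\|_{L^2(\mathcal M)}-\langle u,p_\sigma\rangle.$$
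The choice $u=v$ bounds $V_\sigma(z)-V(z)$ from above. The choice $u=\bar u_\sigma$ gives
$$V_\sigma(z)-V(z)\ge\tfrac12\|Q_\sigma(z)-Q(z)\|^2-\|\bar u_\sigma\|_{L^2(\mathcal M)}\big(\|p_\sigma\|_{L^2(C_0)}-\alpha\big)^+.$$
As $\alpha\|\bar u_\sigma\|_{L^2(\mathcal M)}\le\frac12\|z\|^2$, the two bounds imply (4.14). □

## 5 ERROR ESTIMATES

We can now prove the main result. Recall $\varepsilon$, $\ell$ and $\theta$ from (1.2).

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$, $n\le3$, be bounded and convex, and let the grids be as in section 4. Let $y_0\in L^2(\Omega)$ and $y_d\in L^2(I,L^r(\Omega))$ with $2\le r\le\infty$. Then the solutions of* (P) *and* $(\mathrm P_\sigma)$ *satisfy*

$$\|\bar y-\bar y_\sigma\|\le C\ell^6\varepsilon^{\theta/2},\tag{5.1}$$

$$|J(\bar u)-J_\sigma(\bar u_\sigma)|\le C\ell^{12}\varepsilon^\theta+C\|y^0-y^0_\sigma\|.\tag{5.2}$$

*The constant depends only on $\Omega$, $T$, $\alpha$, $r$, the grid constants, and bounds for $\|y_0\|_2$ and $\|y_d\|_{L^2(L^r)}$. The last term in (5.2) is $O(\varepsilon^{1/2})$ in general, and $O(\ell\varepsilon)$ if $y_0\in H^2(\Omega)\cap H^1_0(\Omega)$.*

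*Proof.* We have $\bar y=y^0+Q(y_d-y^0)$ and $\bar y_\sigma=y^0_\sigma+Q_\sigma(y_d-y^0_\sigma)$. The optimal costs are $V(y_d-y^0)$ and $V_\sigma(y_d-y_\sigma^0)$. The map $Q_\sigma$ is nonexpansive, and $V_\sigma$ is Lipschitz on bounded sets uniformly in $\sigma$. In view of the last part of Theorem 4.3 and $\theta\le1$, it therefore suffices to prove

$$\mathcal E_\sigma(y_d-y^0)\le C\ell^{12}\varepsilon^\theta.\tag{5.3}$$

For the rest of the proof, $\bar u,\bar y,f,p,c$ belong to a target $z$ as in section 3.1.

*Step 1: a bound for the discrete adjoint state.* Suppose that $\eta\in L^2(I)$ satisfies

$$c(t)\omega(x)\le\eta(t)\qquad\text{whenever }|p(x,t)|\ge\tfrac12c(t).\tag{5.4}$$

Let $e(t)=\|(p-p_\sigma)(t)\|_\infty$. At the points described in (5.4), the estimate (4.8) gives
$$p_\sigma^2\le c^2+2ce_1+2\eta e_2+e^2.$$
At all other points, $p_\sigma^2\le(\frac12c+e)^2\le c^2+2e^2$. Using (3.1), we obtain

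$$\big(\|p_\sigma\|^2_{L^2(C_0)}-\alpha^2\big)^+\le2\int_I(ce_1+\eta e_2)\,dt+2\|p-p_\sigma\|^2_{L^2(C_0)}.\tag{5.5}$$

Moreover, (3.2) and (5.4) imply

$$\int_\Omega\omega\,d|\bar u(t)|\le\lambda\eta(t).\tag{5.6}$$

*Step 2: the case $n\le2$ or $r\le3$.* Here $\theta=1-n/(2r)$, and we take $z=y_d-y^0$. Let $q=r$, except for $(n,r)\in\{(2,\infty),(3,3)\}$, where we set $1/q=1/r+1/(6\ell)$. In every case $\varepsilon^{1-n/(2q)}\le C\varepsilon^\theta$.

By (2.1),
$$\|S\bar u\|_{L^2(L^q)}\le C\int_0^Ts^{-\frac n2(1-\frac1q)}\,ds\le C\ell,$$
and likewise $\|y^0\|_{L^2(L^q)}\le C\ell$. Hence $\|f\|_{L^2(L^q)}\le C\ell$, and (4.9) gives $\|e_1\|_{L^2(I)}\le C\ell^5\varepsilon^\theta$.

By (2.5) with $\nu=2$, condition (5.4) holds with $\eta=C\|Ap(\cdot)\|_2$ if $n\le2$, and with $\eta=C\varepsilon^{-1/2}\|Ap(\cdot)\|_2$ if $n=3$. In the latter case $\theta\le\frac12$. Thus (2.4) and (4.9) yield
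$$\int_I(ce_1+\eta e_2)\,dt\le C\ell^5\varepsilon^\theta.$$
By (4.10) and its adjoint,
$$\|p-p_\sigma\|^2_{L^2(C_0)}+\|S_\sigma\bar u-\bar y\|^2\le C\ell^8\varepsilon^{2-n/2}\le C\ell^8\varepsilon^\theta.$$
Finally, (3.1), (3.2), (4.8) and (5.6) give
$$\big|\alpha\|\bar u\|_{L^2(\mathcal M)}-\langle\bar u,p_\sigma\rangle\big|=|\langle\bar u,p-p_\sigma\rangle|\le\lambda\int_I(ce_1+\eta e_2)\,dt.$$
Now (5.3) follows from (5.5) and (4.14) with $v=\bar u$.

*Step 3: targets satisfying (3.4).* For such targets we show that

$$\mathcal E_\sigma(z)\le C\ell^{12}\varepsilon Z.\tag{5.7}$$

Take $q=2\ell$, so that $\varepsilon^{-3/(2q)}\le C$. By (3.7), $\|f\|_{L^1(L^q)}\le C\ell Z$, and therefore $\|e_1\|_{L^1(I)}\le C\ell^5\varepsilon Z$. By (2.5) with $\nu=6$, we may take $\eta=C\|Ap(\cdot)\|_6$, and (3.6) gives $\|\eta\|_{L^2(I)}\le CZ^{1/2}$.

Since $c$ is bounded by Lemma 3.1, the integral in (5.5) is at most $C\ell^5\varepsilon Z$. By (4.11) and (3.6), the last term of (5.5) is at most $C\ell^{12}\varepsilon Z$.

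In (4.14) we now choose $v=u_\varepsilon$, the function of Lemma 3.1 with $\delta=\varepsilon$. From (3.5) and the adjoint of (4.10),
$$\|S_\sigma u_\varepsilon-\bar y\|\le\|(S_\sigma-S)u_\varepsilon\|+\varepsilon\|u_\varepsilon\|\le C\ell\varepsilon\|u_\varepsilon\|\le C\ell(\varepsilon Z)^{1/2},$$
$$0\le\alpha\|u_\varepsilon\|_{L^2(\mathcal M)}-\langle u_\varepsilon,p\rangle\le C\varepsilon Z.$$

It remains to estimate $\langle u_\varepsilon,p-p_\sigma\rangle$. We have $\omega(x)\le\omega(x')(1+|x-x'|/\sqrt\varepsilon)^{3/2}$. The Gaussian bound and (5.6) thus give
$$\|\omega u_\varepsilon(t)\|_1\le\frac C\varepsilon\int_0^te^{-s/\varepsilon}\Big(1+\frac s\varepsilon\Big)^{3/4}\eta(t-s)\,ds,$$
so that $\|\omega u_\varepsilon\|_{L^2(L^1)}\le CZ^{1/2}$. Consequently,
$$|\langle u_\varepsilon,p-p_\sigma\rangle|\le\|u_\varepsilon\|_{L^\infty(L^1)}\|e_1\|_{L^1(I)}+\|\omega u_\varepsilon\|_{L^2(L^1)}\|e_2\|_{L^2(I)}\le C\ell^5\varepsilon Z.$$
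This proves (5.7).

*Step 4: the case $n=3$ and $r>3$.* Here $\theta=1-1/(r-1)$. The energy estimate and (2.1) bound $y^0$ in $L^2(I,L^6(\Omega))\cap L^1(I,L^\infty(\Omega))$. If $r=\infty$, then (5.7) with $z=y_d-y^0$ is already (5.3).

If $r<\infty$, let $m=\varepsilon^{-1/(r-1)}$, and let $y_d^m(t)$ be the truncation of $y_d(t)$ at the levels $\pm m\|y_d(t)\|_r$. Then
$$\|y_d^m(t)\|_6^2\le\|y_d^m(t)\|_\infty\|y_d(t)\|_3\le Cm\|y_d(t)\|_r^2,$$
$$\|(y_d-y_d^m)(t)\|_2^2\le m^{2-r}\|y_d(t)\|_r^2.$$
Hence $z=y_d^m-y^0$ satisfies (3.4) with $r_0=\min\{r,6\}$, with $R$ independent of $m$, and with $Z\le Cm$. By (4.13) and (5.7),
$$\mathcal E_\sigma(y_d-y^0)\le C\big(\ell^{12}\varepsilon m+m^{2-r}\big)\le C\ell^{12}\varepsilon^\theta.\qquad\square$$

**Remark 5.2.** In [CCK], any $y_{0,h}\in Y_h$ with $\|y_0-y_{0,h}\|_{H^{-1}(\Omega)}\le Ch\|y_0\|_2$ is allowed. Testing the difference of two uncontrolled schemes with $A_h^{-1}$ applied to that difference shows that such a choice changes $y^0_\sigma$ by $O(h)$ in $L^2(\Omega_T)$. Thus (5.1) and (5.2) remain valid, with the last term of (5.2) of order $\varepsilon^{1/2}$.

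## 6 OPTIMALITY OF THE RATES

The lower bounds come from pairs of targets that the discrete problem cannot tell apart. Let $\Lambda=|\log\varepsilon|$ if $(n,r)\in\{(2,\infty),(3,3)\}$, and $\Lambda=1$ otherwise.

**Theorem 6.1.** *Let $\Omega$ and the grids be as in Theorem 5.1, and let $y_0=0$, $\alpha>0$ and $2\le r\le\infty$. There are $R,C,\varepsilon_0>0$ such that, for every pair of grids with $\varepsilon\le\varepsilon_0$,*

$$\sup\|\bar y-\bar y_\sigma\|^2\ge\frac{\varepsilon^\theta}{C\Lambda^2},\qquad\sup|J(\bar u)-J_\sigma(\bar u_\sigma)|\ge\frac{\varepsilon^\theta}{C\Lambda^2},$$

*where the suprema are taken over all targets with $\|y_d\|_{L^2(L^r)}\le R$.*

*Proof.* If $\phi$ is orthogonal to $\mathcal Y_\sigma$, then $Q_\sigma(z+\phi)=Q_\sigma(z)$. By (3.3), $V-V_\sigma=\frac12(\|Q_\sigma\|^2-\|Q\|^2)$. It therefore suffices to find $z$ and $\phi\perp\mathcal Y_\sigma$, both bounded in $L^2(I,L^r(\Omega))$ uniformly in $\sigma$, such that

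$$\|Q(z+\phi)-Q(z)\|^2\ge\frac{\varepsilon^\theta}{C\Lambda^2},\qquad\|Q(z+\phi)\|^2-\|Q(z)\|^2\ge\frac{\varepsilon^\theta}{C\Lambda^2}.\tag{6.1}$$

Write $\mathcal L=\partial_t-\Delta$ and $\mathcal L^*=-\partial_t-\Delta$. Fix a ball $B_0\Subset\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B_0$. Let $c(t)$ be the positive multiple of $T-t$ with $\|c\|_{L^2(I)}=\alpha$, and let $p=c\chi$. By (3.1),

$$Q(Su+\mathcal L^*p)=Su\tag{6.2}$$

for every control $u\ge0$ that is supported in $B_0$ and has $\|u(t)\|_{\mathcal M}$ proportional to $c(t)$.

Fix a unit vector $\mathbf e$ and an even function $\beta\in C_c^\infty(B(0,1))$ with
$$|\beta|\le1,\qquad\textstyle\int\beta=0,\qquad\beta(0)=1,\qquad\beta(\mathbf e/2)=-1.$$
Let $\varrho=\kappa\sqrt\varepsilon$ with a small fixed $\kappa>0$, and put $\psi_\xi(x,t)=a(t)\beta((x-\xi)/\varrho)$. The function $a$ and the admissible centers $\xi$ are chosen as follows.

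- If $\tau\le h^2$, let $a(t)=\sin(2\pi t/T)$ on $[0,T/2]$, and call $\xi$ admissible if $B(\xi,\varrho)$ lies in one element. Every element contains such a point.
- If $\tau>h^2$, let $a(t)=\sin(2\pi(t-t_{k-1})/\tau_k)$ on each $I_k\subset[0,T/2]$, and call every $\xi$ admissible.

Elsewhere set $a=0$. For admissible $\xi$, both $\psi_\xi$ and $\mathcal L^*\psi_\xi$ are orthogonal to $\mathcal Y_\sigma$. In the first case this holds because $\beta$ and $\Delta\beta$ are orthogonal to affine functions. In the second it holds because $a$ and $a'$ have mean zero on every $I_k$. In both cases
$$|\mathcal L\psi_\xi|+|\mathcal L^*\psi_\xi|\le C\varepsilon^{-1},\qquad\int_Ia^2\,dt\ge T/8.$$

*Case 1: $\frac n2(1-\frac1r)<1$.* Then $\theta=1-n/(2r)$ and $\theta/(4-n)<\frac12$. Let
$$\delta=\varepsilon^\theta,\qquad\rho=\kappa_1\delta^{1/(4-n)},$$
with a small fixed $\kappa_1>0$. For small $\varepsilon$ we have $\rho\ge2\varrho$. Choose an admissible $\xi$ near the center of $B_0$, let $\mu_s$ be the average of the Dirac measures at $\xi\pm s\mathbf e$, and set
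$$u_1=c\mu_\rho,\qquad z=Su_1+\mathcal L^*p,\qquad\phi=\delta\mathcal L^*\psi_\xi.$$
Then $z$ is bounded in $L^2(I,L^r(\Omega))$ by (2.1), and so is $\phi$ by the choice of $\delta$. By (6.2), $Q(z)=Su_1$.

Expanding the square shows that the cost functional for the target $z+\phi$ differs only by a constant from
$$\mathcal J(u)=\tfrac12\|S(u-u_1)\|^2+\alpha\|u\|_{L^2(\mathcal M)}-\langle u,p+\delta\psi_\xi\rangle.$$
By (3.3), $\min\mathcal J=\frac12\|Q(z)\|^2-\frac12\|Q(z+\phi)\|^2$.

Let $u_*(t)=c(t)\mu_0$ where $a(t)\ge0$, and $u_*(t)=c(t)\mu_{\varrho/2}$ elsewhere. Then
$$\langle u_*,p\rangle=\alpha\|u_*\|_{L^2(\mathcal M)},\qquad\langle u_*,\psi_\xi\rangle=\int_Ic|a|\,dt\ge C^{-1}.$$
The measure $(u_*-u_1)(t)$ is supported in $\overline{B(\xi,\rho)}$ and annihilates affine functions. The Bramble–Hilbert lemma and duality with (2.4) give $\|S(u_*-u_1)\|^2\le C\rho^{4-n}$. For small $\kappa_1$ we obtain
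$$\min\mathcal J\le\mathcal J(u_*)\le-\delta/C,$$
which is the second part of (6.1).

Next, take a standard cutoff $\zeta\in C_c^\infty(B(\xi,\rho))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(\xi,\rho/2)$. Put $\Psi=c\zeta/c(T/2)$. Then $|\psi_\xi|\le\Psi$, and hence $|p+\delta(\psi_\xi-\Psi)|\le c$ for small $\delta$. Since $\langle u_1,\Psi\rangle=0$, every control $u$ satisfies
$$\mathcal J(u)\ge-\delta\langle u-u_1,\Psi\rangle=-\delta\big(S(u-u_1),\mathcal L^*\Psi\big)\ge-C\delta\rho^{\frac n2-2}\|S(u-u_1)\|.$$
At the minimizer this gives $\|Q(z+\phi)-Q(z)\|\ge C^{-1}\rho^{2-n/2}$, which is the first part of (6.1).

*Case 2: $n=3$ and $r\ge3$, or $n=2$ and $r=\infty$.* Then $\theta=1-1/(r-1)$. Let $N=\lceil\varepsilon^{2-\theta-n/2}\rceil$. Choose admissible points $\xi_1,\dots,\xi_N$ in the middle half of $B_0$, at mutual distance at least $C^{-1}N^{-1/n}$. This is possible because $N^{-1/n}\ge C^{-1}\varepsilon^{1/6}$, which is much larger than $\sqrt\varepsilon$.

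The union $\mathcal B$ of the disjoint balls $B(\xi_i,\varrho)$ has measure comparable to $\varepsilon^{2-\theta}$. Let $m=1_{\mathcal B}/|\mathcal B|$. We claim that $\|A^{-1}m\|_r\le C\Lambda$.

In the two borderline cases $N=1$, and the claim follows by comparison with the fundamental solution. For $n=3$ and $r>3$,
$$A^{-1}m(x)\le\frac CN\sum_i\frac1{|x-\xi_i|+\varrho}\le C+\frac CN\max_i\frac1{|x-\xi_i|+\varrho},$$
because for $j\ge2$ the $j$-th closest center is at distance at least $C^{-1}(j/N)^{1/3}$ from $x$. The last term has $L^r$ norm at most $CN^{1/r-1}\varrho^{3/r-1}$, which is bounded by the choice of $N$. This proves the claim.

Now set
$$u_1=\Lambda^{-1}cm,\qquad z=Su_1+\mathcal L^*p,\qquad\phi=\pm\kappa_2\Lambda^{-1}\varepsilon^{\theta-1}\sum_i\psi_{\xi_i},$$
with the sign chosen so that $(Su_1,\phi)\ge0$. The target $z$ is bounded in $L^2(I,L^r(\Omega))$ because $0\le Su_1\le C\Lambda^{-1}A^{-1}m$. The function $\phi$ is bounded there because $\theta-1+(2-\theta)/r=0$.

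For a small fixed $\kappa_2>0$ we have $|\mathcal L\phi|\le u_1$. Moreover, $\mathcal L\phi(t)$ has mean zero and $\phi(0)=0$. Thus (6.2) applies to both $u_1$ and $u_1+\mathcal L\phi$, and gives
$$Q(z)=Su_1,\qquad Q(z+\phi)=Su_1+\phi.$$
Since $\|\phi\|^2\ge C^{-1}\Lambda^{-2}\varepsilon^{2\theta-2}|\mathcal B|\ge C^{-1}\Lambda^{-2}\varepsilon^\theta$, both parts of (6.1) follow. □

## 7 CONCLUSION

On convex domains with quasi-uniform grids, the worst-case $L^2$ error of the optimal state over a sufficiently large ball of $L^2(I,L^r(\Omega))$ is $(\tau+h^2)^{\theta/2}$, up to logarithmic factors. For bounded targets and $\tau\le Ch^2$, this gives almost first order in $h$ for $n=1,2,3$, in line with the state errors computed in [CCK] for $n=1$. We have not optimized the power of the logarithm. The targets in Theorem 6.1 depend on the grids, so faster convergence for a particular target, or for smoother classes of targets, is not excluded.
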